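# Learning Mixed Membership Folksonomies without Conditionally Independent Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods for community detection need either views that are independent given a hidden community, or pure nodes. We give a polynomial-time method that needs neither. We study tagging hypergraphs in which resources, users and tags all interact in pairs. The expected adjacency tensor is then a Tucker tensor with core $P_{ab}Q_{bc}R_{ac}$. The connectivity matrices $P,Q,R$ are unknown and have random off-diagonal entries. The membership distributions are arbitrary, provided that they are nondegenerate and no community is oversized. We recover the memberships of all $3n$ nodes in $k$ communities in time polynomial in $n$ and $k$, from a number of hyperedges nearly linear in $n$.

## 1 Introduction

A folksonomy records which user attached which tag to which resource. Each of the three can belong to several communities, and we wish to learn these mixed memberships from the hypergraph of triples.

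Anandkumar and Sedghi (2015) observed that hyperedges can reveal memberships whose distribution has no parametric form, which the edges of a graph generally cannot. In their mixed membership stochastic folksonomy (MMSF), the user and the tag each interact with the resource, but not with each other. Given the context of the resource, they are therefore independent views. The user–tag matrix of a pure resource has rank one, and the moments have a CP decomposition. Their method finds pure resources by a rank test and then decomposes a tensor. It takes the connectivity matrices as known.

In practice, users have their own vocabularies. Two communities of readers will describe the same aspect of the same paper with different tags. Allowing this closes the path user–resource–tag into a triangle, and none of the three contexts separates the other two. The slices have full rank, and the moments are in Tucker form. This is the obstacle that Anandkumar and Sedghi designed their model to avoid, since a Tucker form alone determines each factor only up to an invertible matrix. We show that the triangle can nevertheless be learned efficiently.

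### 1.1 Summary of Results

Our main result is a new tensor decomposition algorithm. Let $W_{abc}=P_{ab}Q_{bc}R_{ac}$, where the three $k\times k$ matrices have independent, bounded, positive random entries off the diagonal. Suppose that $W$ is observed after an unknown change of basis in each of its three modes, normalized as mixed memberships dictate. Theorem 1 recovers all three bases in time polynomial in $k$. The time is only polylogarithmic in their condition number and in the inverse accuracy.

Theorem 2 applies this to sparse hypergraphs. With $m$ hyperedges, the mean squared error per node is $n/m$ times a polynomial in $k$ and in the conditioning of the memberships. The memberships may be dense and arbitrarily correlated, and they may all lie near the center of the simplex.

The result is not a perturbation of the conditionally independent case. The three interactions have equal strength, and the term that involves all three carries a constant fraction of the norm of $W$. Three facts drive the proof.

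1. Tensor scaling reduces any unknown change of basis to one with bounded condition number.
2. A rank test survives in the *operator* norm. It finds virtual pure nodes, which are signed combinations of actual nodes, to accuracy about $k^{-1/2}$ each.
3. Together, these errors can still be as large as the basis itself. A convex program based on the additivity of $\log W$ removes them.

The guarantee is an average-case one in the connectivity, and is asymptotic in $k$. We do not optimize the polynomial exponents.

### 1.2 Related Work

Mixed membership blockmodels are due to Airoldi et al. (2008). Anandkumar, Ge, Hsu and Kakade (2014) learn them under a Dirichlet prior. The use of three conditionally independent views goes back to Harshman (1970) and Kruskal (1977), and was developed systematically by Allman, Matias and Rhodes (2009). It extends to hidden trees (Casanellas, Garrote-López and Zwiernik, 2021). The triangle is the smallest hidden graph with a cycle.

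For general Tucker cores, existing guarantees constrain the factors. Agterberg and Zhang (2022) estimate tensor mixed memberships using pure nodes. Saha, Barbarino and Gillis (2025) prove uniqueness for separable or sufficiently scattered factors. We impose neither condition.

If one factor is the identity, our decomposition is ParaTuck-2 (Harshman and Lundy, 1996). Usevich (2025) gives an algebraic approach to that problem, which uses many more than $k$ slices. Park and Arroyo (2026) relate it to multilayer mixed membership networks. In our problem there are only $k$ slices, and they are themselves mixed by an unknown matrix. We know of no earlier polynomial-time guarantee in this setting.

Several ingredients are borrowed. The core is the classical model of no three-way interaction (Birch, 1963). Pairwise interactions were used for tag recommendation by Rendle and Schmidt-Thieme (2010). The rank test adapts that of Anandkumar and Sedghi. Initialization from polynomially many random slices is due to Anandkumar, Ge and Janzamin (2014). Our balancing step is the tensor scaling algorithm analyzed by Bürgisser et al. (2018), and it rests on the convexity discovered by Kempf and Ness (1979).

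## 2 Mixed Membership Model with Three Interactions

**Setup:** Let $V_1,V_2,V_3$ be the resources, users and tags, with $n$ nodes each. There are $k$ communities. The matrices $P$, $Q$ and $R$ give the resource–user, user–tag and resource–tag connectivities, and $\rho$ controls the sparsity. The hypergraph $\hat G$ is generated as follows.

- Each node $i\in V_v$ independently draws a membership vector $\pi_i$ from a distribution $f_v$ on the simplex.
- Independently for each triple $(i,j,l)\in V_1\times V_2\times V_3$, draw contexts $a\sim\pi_i$, $b\sim\pi_j$ and $c\sim\pi_l$.
- Draw three independent Bernoulli variables with means $\rho^{1/3}P_{ab}$, $\rho^{1/3}Q_{bc}$ and $\rho^{1/3}R_{ac}$. Their product is $\hat G_{ijl}$.

Viewing $W_{abc}=P_{ab}Q_{bc}R_{ac}$ as a trilinear form, we have
$$\mathbb E[\hat G_{ijl}\mid \text{memberships},W]=\rho\,W(\pi_i,\pi_j,\pi_l).$$
We put $m=\rho n^3$, which is the order of the number of hyperedges.

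The MMSF corresponds to a constant $Q$. In that case a user enters only through $P\pi_j$, so user memberships cannot be identified without more information about $P$ or $f_2$. The third interaction removes this ambiguity.

## 3 Proposed Method

**Notation:** Let $J=\mathbf 1\mathbf 1^\top$, let $\mathcal H=\mathbf 1^\perp\subset\mathbb R^k$, and let $\Gamma=I-J/k$ be the projection onto $\mathcal H$. We write $\circ$ for the entrywise product and $D_x$ for $\mathrm{diag}(x)$. The rows and columns of $X$ are $X_a$ and $X^b$. An unmarked matrix norm is the operator norm.

The *slice* $T(x)$ of a tensor is the matrix $T(x,\cdot,\cdot)$. We write $X_{[v]}T$ for the action of $X$ on mode $v$, and put
$$H\cdot T=\sum_v (H_v)_{[v]}T,\qquad \bar T=\Gamma^{\otimes3}T .$$
The norm $\|T\|_1$ is entrywise. The norm $\|T\|_*$ is the sum of the nuclear norms of the $k$ coordinate slices, maximized over the three modes. Finally, $\mathcal L$ is the space of tensors $f_{ab}+g_{bc}+h_{ac}$. Note that $\log W\in\mathcal L$.

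Below, $C$ denotes sufficiently large constants, and $K_1\ll K_2\ll K_3$ are sufficiently large fixed powers of $\log k$. Steps described for mode 1 are carried out in every mode.

**Compression:** Split each $V_v$ into halves $V_v'$ and $V_v''$. Let $\mu_v$ be the mean membership in $V_v'$. For $i\in V_1'$ and $j\in V_2''\cup V_3''$, count the hyperedges in $V_1'\times V_2''\times V_3''$ that contain both $i$ and $j$. Center the columns of this matrix, and let $\hat U$ hold its top $k-1$ left singular vectors.

Let $S_1$ have first row $(2/n)\mathbf 1^\top$ and remaining rows $\hat U^\top/\sqrt n$. From the hyperedges in $V_1'\times V_2'\times V_3'$, form
$$T=\rho^{-1}(S_1\otimes S_2\otimes S_3)\hat G\approx(A_1\otimes A_2\otimes A_3)W,\qquad A_v=S_v\,[\pi_i]_{i\in V_v'}^\top .$$
The first row of $A_v$ is $\mu_v$, and its other rows form an unknown basis of $\mathcal H$.

We call this the *working basis*. The algorithm stores a vector $x\in\mathcal H$ through its coefficients in this basis, and computes norms in these coordinates. Using $T$, it can evaluate $W$ on vectors $s\mu_v+x$. Its task is to find the pure vectors $e_a=\mu_v+x_a$.

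**Balancing:** Consider $\bar W$ in the working bases. Let $\Sigma_v$ be the Gram matrix of its mode-$v$ slices, scaled to trace one. While $\|\Sigma_v-I/(k-1)\|_F>k^{-2}$ for some $v$, multiply that working basis by $\Sigma_v^{-1/2}$.

Then rescale the three bases so that $W(\cdot,\cdot,\mu_3)$, $W(\cdot,\mu_2,\cdot)$ and $W(\mu_1,\cdot,\cdot)$, restricted to $\mathcal H\times\mathcal H$, each have Frobenius norm $k$.

**Rank test on virtual nodes:** For $x\in\mathcal H$, compare the slice with the product of its marginals:
$$y(x)=\frac{\Gamma W(x)\mu_3}{\sqrt k},\qquad z(x)=\frac{\Gamma W(x)^\top\mu_2}{\sqrt k},\qquad F(x)=\frac{\bar W(x)}k-y(x)z(x)^\top .$$
Repeat the following $k^C$ times.

1. Draw a standard Gaussian $g\in\mathcal H$, and compute the top singular vectors $\hat v,\hat w$ of $\bar W(g)$.
2. For each $(s,t)$ in a fixed finite grid, solve $(y(x),z(x))=(s\hat v,t\hat w)$ by least squares.
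3. For $C\log k$ rounds, replace $x$ by $x+h$, where $h$ minimizes $\|F(x)+F'(x)h\|$ subject to $\|x+h\|\le C$.
4. Accept $x$ if $\|y(x)\|,\|z(x)\|\ge 1/C$ and $\|F(x)\|\le K_1/\sqrt k$.

The accepted vectors will form $k$ well-separated clusters. Keep one $x$ from each cluster, and let $L_1$ have rows $\mu_1+x$.

**Correction:** Define the convex set
$$\mathcal R_\epsilon=\Big\{Z_1+Z_2+Z_3:\ \|Z_1\|_F,\|Z_2\|_F\le k\epsilon,\ \ \|Z_1\|_1\le k^2\epsilon^2,\ \ \|Z_2\|_*\le k^{3/2}\epsilon^2,\ \ \|Z_3\|_F\le\epsilon\Big\}.$$
Let $T'=(L_1\otimes L_2\otimes L_3)W$. Let $\tilde T$ be $T'$ with its entries clipped to $[\alpha^3,\beta^3]$, the range of $W$ under (A1) below. Put
$$\mathcal J(H)=(H_1\otimes L_2\otimes L_3+L_1\otimes H_2\otimes L_3+L_1\otimes L_2\otimes H_3)W.$$
Find $f\in\mathcal L$ and matrices $H_v$ with rows in $\mathcal H$ such that
$$\mathcal J(H)+\tilde T\circ f-\big(T'-\tilde T+\tilde T\circ\log\tilde T\big)\in K_3\mathcal R_\epsilon,\qquad \|H_v\|_F\le C\epsilon, \tag{1}$$
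and such that each row of $L_v-H_v$ is within $CK_2/\sqrt k$ of the corresponding output of the rank test. Replace $L_v$ by $L_v-H_v$.

**Reconstruction:** Let $B_v=L_vA_v^{-1}$, which is the known coefficient matrix of $L_v$. Put $\hat W=(B_1\otimes B_2\otimes B_3)T$. For $i\in V_1$, compute
$$M_i=\rho^{-1}B_2S_2\,\hat G(i,V_2',V_3')\,S_3^\top B_3^\top .$$
Let $\hat\pi_i$ minimize $\|\hat W(\pi)-M_i\|_F$ over the simplex.

> **Algorithm 1** (target accuracy $\xi$)
>
> 1. Compress $\hat G$ to $T$.
> 2. Balance the working bases.
> 3. Run the rank test in each mode.
> 4. Apply the correction for $\epsilon=K_2,K_2/2,K_2/4,\dots$, as long as $\epsilon\ge\xi$.
> 5. Reconstruct the memberships.

Running times count real arithmetic operations. Each convex program has slack in its constraints, so an approximate solution suffices.

## 4 Analysis of the Learning Algorithm

### 4.1 Assumptions

**(A1) Connectivity.** Fix $0<\alpha<\beta$ and a distribution $\nu$ on $[\alpha,\beta]$ with mean $1$ and variance $\sigma^2>0$. The off-diagonal entries of $P,Q,R$ are independent draws from $\nu$. The diagonal entries are arbitrary in $[\alpha,\beta]$, and $\rho\beta^3\le1$.

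This includes a homogeneous assortative matrix whose off-diagonal entries are randomly perturbed by an arbitrarily small fixed amount.

**(A2) Memberships.** The memberships are independent of $P,Q,R$. Under each $f_v$,
$$\mathbb E[\pi\pi^\top]\succeq\lambda I,\qquad \|\mathbb E\pi\|_\infty\le C_0/k .$$

The algorithm is given $k,\rho,\lambda$ and the constants $\nu,\alpha,\beta,C_0$. Implied constants, including the exponents of polynomials, depend only on the last four. The notation $\tilde O$ also hides powers of $\log k$. We assume that $k$ is sufficiently large, and "w.h.p." means with probability $1-O(1/k)$.

### 4.2 Guarantees

**Theorem 1 (Decomposition).** *Assume (A1), and fix probability vectors $\mu_v$ with $\|\mu_v\|_\infty\le 2C_0/k$. The following holds w.h.p. over $P,Q,R$.*

*Let $A_v$ be any matrix whose first row is $\mu_v$ and whose other rows form a basis of $\mathcal H$ with condition number at most $\kappa$. Suppose that we are given $\xi\in(0,1]$ and*
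$$T=(A_1\otimes A_2\otimes A_3)(W+\Xi),\qquad\|\Xi\|_F\le\xi .$$
*Then steps 2–4 of Algorithm 1 run in time $\mathrm{poly}(k,\log\kappa,\log(1/\xi))$. W.h.p. they return matrices $B_v$ such that each $B_vA_v$ is within Frobenius distance $\xi$ of a permutation matrix.*

**Theorem 2 (Reconstruction of communities).**  *Assume (A1) and (A2). There is a constant $C$ such that the following holds whenever*
$$n\ge(k/\lambda)^C\qquad\text{and}\qquad m\ge(k/\lambda)^C\,n\log n .$$
*For a suitable $\xi$, Algorithm 1 runs in time $\mathrm{poly}(n,k)$. W.h.p., after relabeling the communities of each node type,*
$$\frac1{3n}\sum_{i\in V_1\cup V_2\cup V_3}\|\hat\pi_i-\pi_i\|^2\le\Big(\frac k\lambda\Big)^C\frac nm,\qquad\qquad \|\hat W-W\|_F^2\le\Big(\frac k\lambda\Big)^C\frac1m .$$

**Remark:** A node lies in about $m/n$ hyperedges, so $n/m$ is the parametric rate. If $m=O(n)$, a constant fraction of the nodes are isolated. The tensor $W$ determines $P,Q,R$ up to row and column scalings that cancel in their product.

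**Remark:** The hyperedges are essential, because the expected pair counts do not identify the memberships. Shrink all resource memberships slightly toward their mean, and apply the inverse map to $W$. This gives a positive core with the same hyperedge probabilities. By Birch (1963), some core of product form has the same two-way margins as this one, weighted by the mean memberships. The resulting model has different memberships and the same expected pair counts.

## 5 Overview of Proof

### 5.1 Structure of the Core

Let $p,q,r$ be independent matrices with i.i.d. entries distributed as $\nu-1$. Choose them so that $P^0=J+p$, $Q^0=J+q$ and $R^0=J+r$ agree with $P,Q,R$ off the diagonal. Let $W^0$ be the core that they define. Then
$$W^0_{abc}=1+(p_{ab}+q_{bc}+r_{ac})+S_{abc}+N_{abc},\qquad N_{abc}=p_{ab}q_{bc}r_{ac},$$
$$S=\sum_a e_a\otimes p_a\otimes r_a+\sum_b p^b\otimes e_b\otimes q_b+\sum_c r^c\otimes q^c\otimes e_c. \tag{2}$$
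For $x\in\mathcal H$, this gives
$$W^0(x)=p^\top x\,\mathbf 1^\top+\mathbf 1\,x^\top r+S(x)+N(x), \tag{3}$$
where, for every $x$,
$$S(x)=p^\top D_xr+D_{p^\top x}\,q+q\,D_{r^\top x},\qquad N(x)=q\circ(p^\top D_xr).$$

The tensors $S$ and $N$ both have Frobenius norm of order $k^{3/2}$. However, $S$ has $3k$ rank-one terms, whereas the slices of $N$ spread their norm over many singular values. The rank test detects $S$. The tensor $N$ supplies the dual certificates that justify balancing and correction.

All lemmas hold w.h.p., uniformly over the vectors and matrices in their statements. By symmetry, they hold for every ordering of the modes.

### 5.2 Analysis of Balancing and the Rank Test

**Lemma 3 (Balancing).** *Balancing stops after $O(k^4\log 2\kappa)$ steps. The resulting working bases have all their singular values bounded above and below by positive constants.*

From then on, every norm computed by the algorithm is within a constant factor of the same norm in standard coordinates.

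**Lemma 4 (Rank test).** *Every accepted vector is within $\tilde O(k^{-1/2})$ of some $x_a=e_a-\mu_1$, and every $a$ occurs.*

After relabeling, we have $L_v=I+E_v$, where $E_v\mathbf 1=0$ and the rows of $E_v$ have norm at most $K_2/\sqrt k$.

### 5.3 Perturbation Analysis

These bounds give only $\|E_v\|\le K_2$, so $L_v$ need not even be invertible. The second-order terms of a Newton step can be as large as the first-order terms in Frobenius norm. They are, however, small in $\|\cdot\|_1$ or in $\|\cdot\|_*$. The next lemma says that such terms cannot imitate a change of basis.

**Lemma 5 (Rigidity).** *Let $H_v\mathbf 1=0$ and $\|H_v\|_F=\tilde O(\epsilon)$, and let all rows of $H_v$ have norm $\tilde O(k^{-1/2})$. Suppose that*
$$H\cdot W-W\circ f\in\tilde O(1)\,\mathcal R_\epsilon$$
*for some $f\in\mathcal L$ with $\|f\|_F=\tilde O(k\epsilon)$. Then $\|H_v\|_F=\tilde O(k^{-1/12}\epsilon)$.*

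**Lemma 6 (Correction).** *Let $\xi\le\epsilon\le K_2$. Suppose that $E_v\mathbf 1=0$, that $\|E_v\|_F\le\epsilon$, and that the rank test has succeeded. Then the correction program is feasible, and every solution satisfies $\|E_v-H_v\|_F\le\epsilon/2$.*

**Proof of Theorem 1.** Lemmas 3 and 4 give $\|E_v\|_F\le K_2$ in polynomial time. By Lemma 6, each correction halves this bound, until it falls below $\xi$. ∎

Appendix A proves the estimates on the random core. Appendices B–D prove Lemmas 3–6, and Appendix E proves Theorem 2.

## 6 Conclusion

Mixed memberships in a folksonomy can be learned in polynomial time when all three pairs of node types interact. No pure nodes, parametric prior or knowledge of the connectivity matrices is required. Conditional independence is replaced by the additivity of $\log W$ and the randomness of the connectivity. It remains open whether that randomness can be reduced to an inverse polynomial perturbation of arbitrary matrices, and whether the running time can have an exponent independent of $\nu$.

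# Appendix

## A Estimates for the Random Core

We repeatedly use two standard facts. A $k\times k$ matrix with independent centered entries bounded by $M$ has norm $O(M\sqrt k)$. A sum of $k$ independent centered terms bounded by $M$ is $\tilde O(M\sqrt k)$. We apply them to polynomially many matrices and sums, so all instances hold together w.h.p. Replacing $P^0,Q^0,R^0$ by $P,Q,R$ changes only the diagonal of such a matrix, or $O(1)$ terms of such a sum.

In particular, $\|p\|,\|q\|,\|r\|\lesssim\sqrt k$. Since $N(e_a)=D_{p_a}qD_{r_a}$, we also have $\|N(e_a)\|\lesssim\sqrt k$.

Let $\|X\|_{(s)}$ be the Euclidean norm of the $s$ largest singular values of $X$. This is a norm.

**Lemma 7 (Slices).** *Let $x$ be a unit vector.*

*(a) We have $\|N(x)\|_F\lesssim k$. If $x\in\mathcal H$, then $\|W(x)\|_F\lesssim k$ and $\|(W-W^0)(x)\|_F\lesssim\sqrt k$.*

*(b) The slice $N(x)$ is the sum of a matrix with entries $O(k^{1/3})$ and a matrix of Frobenius norm $O(\sqrt k)$.*

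*(c) For every $s$, $\|N(x)\|_{(s)}\lesssim\sqrt{sk}+k^{5/6}$. In particular, $\|N(x)\|\lesssim k^{5/6}$.*

**Proof.** (a) Put $M=p^\top D_xr$. Then $\|M\|_F\le\|p\|\,\|D_xr\|_F\lesssim k$. The other terms of (3) are bounded directly.

To compare $W$ with $W^0$, first change the diagonal of $Q^0$. This changes only the diagonal of the slice, by a vector of norm $O(\|(P^0\circ R^0-J)^\top x\|)=O(\sqrt k)$. Changing the other two diagonals then changes entry $(b,c)$ by $O(|x_b|+|x_c|)$.

(b) We have $M_{bc}=\langle x,p^b\circ r^c\rangle$. The vectors $p^b\circ r^c$ have squared norms $O(k)$ and pairwise inner products $\tilde O(\sqrt k)$. Suppose that $\ell$ entries of $M$ exceed $k^{1/3}$ in absolute value, and let $\Lambda$ be their sum of squares. Gershgorin's bound gives
$$\ell k^{2/3}\le\Lambda\le O(k)+\ell\,\tilde O(\sqrt k).$$
Hence $\Lambda=O(k)$.

(c) Fix $x$ and condition on $p,r$. Let $M'$ be $M$ with these large entries set to zero. Every row and column of $M'$ has norm $O(\sqrt k)$. For instance, row $b$ of $M$ is $r^\top(x\circ p^b)$.

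By (F1) in Appendix F, $\mathbb E\|q\circ M'\|_{(s)}\lesssim\sqrt{sk}$. This norm is a convex, $k^{1/3}$-Lipschitz function of $q$. By (F3), it exceeds its mean by $Ck^{5/6}$ with probability at most $e^{-10k}$. The deleted entries contribute $O(\sqrt k)$. Take a union bound over $s$ and over a $1/2$-net of size $5^k$. The bound extends to the sphere because $x\mapsto\|N(x)\|_{(s)}$ is a seminorm. ∎

The orthogonal projection onto $\mathcal L$ is $I-\Gamma^{\otimes3}$. Therefore, if $\Omega^{(v)}$ denotes the matrix obtained by summing $\Omega$ over mode $v$,
$$\|\mathrm{Proj}_{\mathcal L}\,\Omega\|_F\le k^{-1/2}\sum_v\|\Omega^{(v)}\|_F. \tag{4}$$
We call the matrices $\Omega^{(v)}$ the *margins* of $\Omega$. Put $|Y|=\|Y\|_F+\|Y^\top\mathbf 1\|$.

**Lemma 8 (Correlations).** *Let $Z\in\{W,N\}$, let $x\in\mathcal H$, and let $X\mathbf 1=0$.*

*(a) For all $x'$, $\ \langle Z(x),N(x')\rangle=\sigma^6k^2\langle x,x'\rangle+\tilde O(k^{3/2})\|x\|\|x'\|$.*

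*(b) For all $Y$, $\ \langle X_{[1]}Z,Y_{[2]}N\rangle=\sigma^6k\operatorname{tr}X\operatorname{tr}Y+\tilde O(k^{3/2})\|X\|_F|Y|$.*

*(c) If $Y$ has zero diagonal, then $\|\mathrm{Proj}_{\mathcal L}(W\circ Y_{[1]}N)\|_F=\tilde O(\sqrt k)\,|Y|$.*

*(d) For some constant $\gamma_0>0$, the slice $W(x)$ is at Frobenius distance $\gtrsim k\|x\|$ from every matrix of rank at most $\gamma_0k$.*

**Proof.** By Lemma 7(a), we may replace $W$ by $W^0$ in (a) and (b). We drop the superscript $0$ until the end of (c). The coordinate slices in mode 3 are
$$N_c=D_{r^c}\,p\,D_{q^c},\qquad W_c=R^c(Q^c)^\top+W'_c,\qquad W'_c=D_{R^c}\,p\,D_{Q^c}.$$
Given $p$, the pairs $(N_c,W_c')$ are independent, and both matrices have norm $O(\sqrt k)$. Let $Z_c$ denote either one.

(a) By (F2), the matrix $\sum_cZ_cN_c^\top$ is within $\tilde O(k^{3/2})$ of its conditional mean
$$k\sigma^4\,\mathrm{diag}(\|p_a\|^2)=\sigma^6k^2I+\tilde O(k^{3/2}).$$
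The rank-one parts of the $W_c$ contribute
$$x'^\top\big[r\circ\big(p\,(q\circ Q)\big)\big]r^\top x .$$
The matrix $p(q\circ Q)$ is independent of $r$ and has entries $\tilde O(\sqrt k)$. So the bracket has norm $\tilde O(k)$, which proves (a).

(b) The bilinear form $(X,Y)\mapsto\langle XZ_c,N_cY^\top\rangle$ has norm $O(k)$. By (F2), the sum of these forms is within $\tilde O(k^{3/2})$ of its conditional mean,
$$k\sigma^4\sum_{a,b}X_{aa}Y_{bb}\,p_{ab}^2 .$$
Now use $\|p\circ p-\sigma^2J\|\lesssim\sqrt k$. The rank-one parts contribute at most
$$\sum_c\|XR^c\|\,\|N_c\|\,\|Y^\top Q^c\|\lesssim\sqrt k\,\|Xr\|_F\|Y^\top Q\|_F\lesssim k^{3/2}\|X\|_F|Y| .$$

(c) By (4), it suffices to bound each margin by $\tilde O(k)|Y|$. The margin over $c$ has entries
$$P_{ab}\sum_{a'\ne a}Y_{aa'}\,p_{a'b}\,g^{(a)}_{a'b},\qquad g^{(a)}_{a'b}=\sum_cr_{a'c}R_{ac}Q_{bc}q_{bc}=\tilde O(\sqrt k).$$
Since $g^{(a)}$ is independent of $p$, the matrix $p\circ g^{(a)}$, with row $a$ removed, has norm $\tilde O(k)$. This bounds the margin over $c$. The margin over $b$ is symmetric.

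Up to bounded factors, the margin over $a$ has entries
$$\sum_{a\ne a'}Y_{aa'}\,p_{a'b}r_{a'c}\,(1+p_{ab}+r_{ac}+p_{ab}r_{ac}).$$
The first term is $p^\top D_{Y^\top\mathbf 1}\,r$, the second is $((Y^\top p)\circ p)^\top r$, and the third is similar. Each has Frobenius norm $O(k|Y|)$.

For the fourth term, index coordinates by pairs $a<a'$, and put
$$\psi_c=(r_{ac}r_{a'c}),\qquad \Phi=\sum_c\psi_c\psi_c^\top,\qquad \Delta_b=\mathrm{diag}(p_{ab}p_{a'b}).$$
Its squared Frobenius norm is the quadratic form of $\sum_b\Delta_b\Phi\Delta_b$ at the vector $(Y_{aa'}+Y_{a'a})$. We have $\mathbb E\,\psi_c\psi_c^\top=\sigma^4I$ and $\|\psi_c\|^2\lesssim k^2$, so (F2) gives $\|\Phi\|=\tilde O(k^2)$. Given $r$, the matrices $\Delta_b\Phi\Delta_b$ are independent and positive semidefinite. They have norm $\tilde O(k^2)$ and mean $\sigma^4\mathrm{diag}(\Phi)\preceq CkI$. By (F2) again, their sum has norm $\tilde O(k^2)$.

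This proves (c) for $W^0$. The difference $W-W^0$ is bounded and supported on the planes $a=b$, $a=c$ and $b=c$. On each plane, $Y_{[1]}N$ has Frobenius norm $O(\sqrt k\|Y\|_F)$, because $r$, $p$ and $p\circ r$, respectively, have norm $O(\sqrt k)$. So (c) also holds for $W$.

(d) Let $\|x\|=1$, and let $M$ be the best approximation of $W(x)$ of rank at most $\gamma_0k$. Then $\|M\|_F\lesssim k$. By (a) and Lemma 7(c),
$$\langle W(x)-M,N(x)\rangle\ge\big(\sigma^6-C\sqrt{\gamma_0}-o(1)\big)k^2 .$$
Choose $\gamma_0$ small, and use $\|N(x)\|_F\lesssim k$. ∎

**Lemma 9 (Marginals).** *For all $x\in\mathbb R^k$, all $s,t\in\mathbb R$ and all $a,b$,*
$$\|\Gamma(p^\top x-sp_a)\|+\|\Gamma(r^\top x-tr_a)\|\gtrsim\sqrt k\,\big(\|x-se_a\|+\|x-te_a\|\big), \tag{5}$$
$$\|\Gamma(p^\top x-se_b)\|+\|\Gamma(r^\top x-tq_b)\|\gtrsim\sqrt k\,|t| . \tag{6}$$

**Proof.** Fix a small constant $\gamma>0$. By (F4) and interlacing, $p^\top$ has at most $\gamma k+1$ singular values below $\tau\sqrt k$, for some constant $\tau>0$. Multiplying by a projection of corank at most two adds at most two more.

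Write the left side of (5) as $\delta\sqrt k$. Let $\mathcal V$ be the span of the right singular vectors of $\Gamma p^\top$ with singular values below $\tau\sqrt k$. Then $x-se_a$ is within $\delta/\tau$ of $\mathcal V$. Hence $x-te_a$ is within $\delta/\tau$ of $\mathcal V+\mathbb Re_a$. This space is independent of $r$, so by (F4), $\Gamma r^\top$ stretches its vectors by a factor $\gtrsim\sqrt k$. Since $\|r\|\lesssim\sqrt k$, it follows that $\|x-te_a\|\lesssim\delta$. Exchanging $p$ and $r$ completes the proof of (5).

For (6), define $\mathcal V$ using the projection onto $\{\mathbf 1,e_b\}^\perp$ in place of $\Gamma$. If the left side is $\delta\sqrt k$, then $x$ is within $\delta/\tau$ of $\mathcal V$. Apply (F4) to the matrix $[r^\top,q_b]$ on $\mathcal V\oplus\mathbb R$ to get $\|(x,-t)\|\lesssim\delta$. ∎

In Appendices B and C we write $W$ for $W+\Xi$. Since $\|\Xi\|_F\le1$, the error is absorbed in each estimate used there.

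## B Balancing: Proof of Lemma 3

Let $X_1,X_2,X_3$ be positive definite operators on $\mathcal H$ with determinant one. Put $X=X_1\otimes X_2\otimes X_3$ and
$$\phi(X)=\langle\bar W,X\bar W\rangle=\operatorname{tr}(X_1\Psi),\qquad\text{where}\quad x^\top\Psi x=\|X_2^{1/2}\bar W(x)X_3^{1/2}\|_F^2 .$$
By Lemma 7(a), $\phi(I)\lesssim k^3$.

**A lower bound on $\Psi$.** We claim that there is a constant $\gamma_1>0$ with the following property. For every constant $\ell$ and all large $k$, if $\|\log X_v\|\le\ell$ for all $v$ and $\phi(X)\le\phi(I)$, then $\Psi\succeq\gamma_1k^2I$. The point is that $\gamma_1$ does not depend on $\ell$.

In Frobenius norm, $\bar W=\bar S+\bar N+O(k)$ and $\bar N=N+O(k)$. The tensor $X\bar S$ is a sum of $3k$ rank-one terms of norm $O(e^{3\ell}k)$. So Lemma 7(c) gives $|\langle X\bar S,\bar N\rangle|\lesssim e^{3\ell}k^{17/6}$, and therefore
$$\phi(X)\ge\langle\bar N,X\bar N\rangle-o(k^3).$$

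Let $H_v=\log X_v$, which has trace zero. Let $\Theta$ project onto the positive eigenspace of $H_1$. Since $e^s\ge\max(s,0)$, we have
$$X\succeq\Theta_{[1]}\sum_v(H_v)_{[v]} .$$
Lemma 8(a,b) now gives
$$\phi(X)\ge\sigma^6k^2\operatorname{tr}(\Theta H_1)-o(k^3).$$
Thus $H_1$ has nuclear norm at most $C_1k$, with $C_1$ independent of $\ell$. The same holds for $H_2$ and $H_3$.

Consequently each $X_v$ has at most $\gamma_0k/4$ eigenvalues below $e^{-4C_1/\gamma_0}$. Removing these directions and $\mathbf 1$ from both sides of $W(x)$ changes it by a matrix of rank at most $\gamma_0k$. Lemma 8(d) proves the claim.

**A balanced point near the identity.** Given $X_2$ and $X_3$, the unique minimizer of $\phi$ is
$$X_1=(\det\Psi)^{1/(k-1)}\Psi^{-1}.$$
Under the hypotheses of the claim,
$$\gamma_1k^2\le(\det\Psi)^{1/(k-1)}\le\frac{\phi(I)}{k-1}\lesssim k^2 .$$
So this minimizer satisfies $X_1\preceq b_+I$, for a constant $b_+\ge1$ independent of $\ell$. If also $X_2,X_3\preceq b_+I$, then $\Psi\preceq Cb_+^2k^2I$. In that case $X_1\succeq b_-I$, for a constant $b_-\in(0,1]$ independent of $\ell$.

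Choose $\ell=\log(b_+/b_-)$. The set
$$\{X:\ b_-I\preceq X_v\preceq b_+I,\ \ \phi(X)\le\phi(I)\}$$
is nonempty, compact and preserved by all three partial minimizations. A minimizer $X^*$ of $\phi$ on this set is therefore fixed by each of them. Equivalently, $W^*=(X^*)^{1/2}\bar W$ has $\Sigma_v=I/(k-1)$ in every mode.

**Nearly balanced points are nearby.** Let $H_1,H_2,H_3$ be traceless operators on $\mathcal H$, and write $\|H\|_F^2=\sum_v\|H_v\|_F^2$. Lemma 7(c) gives $\|H\cdot(N-\bar N)\|_F\lesssim k^{5/6}\|H\|_F$. By Lemma 8(a,b),
$$\langle H\cdot\bar W,H\cdot\bar N\rangle=\langle H\cdot W,H\cdot\bar N\rangle=(\sigma^6+o(1))k^2\|H\|_F^2 .$$
Hence $\|H\cdot\bar W\|_F\gtrsim k\|H\|_F$. Conjugating by $(X_v^*)^{1/2}$ gives the same bound for $W^*$.

By polar decomposition, any change of bases produces $(\bigotimes_ve^{tH_v})W^*$, up to scalars and orthogonal maps. Here $t\ge0$, and the $H_v$ are symmetric and traceless with $\|H\|_F=1$. The logarithm of its squared norm is
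$$\varphi(t)=\varphi(0)+\log\mathbb E\,e^{2t\zeta},$$
where $\zeta$ has the spectral distribution of $\sum_v(H_v)_{[v]}$ with respect to $W^*/\|W^*\|_F$. We have $|\zeta|\le\sqrt3$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\gtrsim1/k$. So $\varphi$ is convex, $\varphi'(0)=0$ and $\varphi'(1)\gtrsim1/k$. In particular, $X^*$ minimizes $\phi$ globally.

When the algorithm stops, $\varphi'(t)=2\sum_v\operatorname{tr}(H_v\Sigma_v)=O(k^{-2})$. Thus $t<1$, and every working basis has bounded condition number.

**Running time and scales.** Normalize the bases to determinant one. A balancing step decreases $\log\phi$ by
$$-\frac1{k-1}\log\det\big((k-1)\Sigma_v\big).$$
By Pinsker's inequality, this is at least $k^{-4}/2$. Initially $\phi/\phi(X^*)\le\kappa^6b_-^{-3}$, which bounds the number of steps.

Finally, suppose that the singular values of basis $v$ are of order $s_v$. By (7) below, which does not use this lemma, $\Gamma W(\cdot,\cdot,\mu_3)\Gamma$ is within $o(\sqrt k)$ of $\Gamma p\Gamma$ in operator norm. Its Frobenius norm in the working bases is therefore of order $s_1s_2k$. The final rescaling makes $s_1s_2$, $s_1s_3$ and $s_2s_3$ of order one, and hence each $s_v$ as well. ∎

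## C Analysis of the Rank Test: Proof of Lemma 4

**Slices and marginals.** Since $\mu_3$ is fixed, $\|r\mu_3\|_\infty$ and $\|q\mu_3\|_\infty$ are $\tilde O(k^{-1/2})$. Therefore
$$S(x)\mu_3=p^\top(x\circ r\mu_3)+(p^\top x)\circ(q\mu_3)+q(\mu_3\circ r^\top x)$$
has norm $\tilde O(\|x\|)$. For $x\in\mathcal H$, equation (3) and Lemma 7 give
$$y(x)=\frac{\Gamma p^\top x}{\sqrt k}+\tilde O\Big(\frac{\|x\|}{\sqrt k}+\frac{\|N(x)\|}{k}\Big)=\frac{\Gamma p^\top x}{\sqrt k}+o(\|x\|). \tag{7}$$
The same holds for $z$, with $r$ in place of $p$.

In (2), divide each row or column of $p,q,r$ by $\sqrt k$, and apply $\Gamma$ to every factor. This writes
$$\bar S=k\sum_{j=1}^{3k}u_j\otimes v_j\otimes w_j .$$
We index the terms of the first sum in (2) by $a$. Each of the matrices $[u_j]$, $[v_j]$ and $[w_j]$ has norm $O(1)$. Its columns have norms of order one and mutual inner products $\tilde O(k^{-1/2})$. With Lemma 7(c), we obtain
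$$\frac{\bar W(x)}k=\sum_j\langle u_j,x\rangle v_jw_j^\top+o(\|x\|),\qquad \frac{\bar W(x)w_j}k=\langle u_j,x\rangle\|w_j\|^2v_j+o(\|x\|), \tag{8}$$
and the corresponding formula for $\bar W(x)^\top v_j$.

The estimates are sharper at $x_a=e_a-\mu_1$. By convexity, $\|N(x_a)\|\lesssim\sqrt k$. Also $S(x_a)=p_ar_a^\top+O(\sqrt k)$. Hence, with errors $\tilde O(k^{-1/2})$,
$$\bar W(x_a)/k\approx v_aw_a^\top,\qquad y(x_a)\approx v_a,\qquad z(x_a)\approx w_a,\qquad F(x_a)\approx0. \tag{9}$$

**Local convergence.** We claim that $\|F'(x_a)h\|\gtrsim\|h\|$ for $h\in\mathcal H$. Let $\|h\|=1$, and put $\delta=\|F'(x_a)h\|+o(1)$. We have
$$F'(x_a)h=\bar W(h)/k-y(h)w_a^\top-v_az(h)^\top+o(1).$$
Multiply by $w_a$ on the right, or by $v_a^\top$ on the left, and use (8). This gives $y(h)=sv_a+O(\delta)$ and $z(h)=tw_a+O(\delta)$ for some scalars $s,t$. By (5) and (7), $h=sx_a+O(\delta)$ and $t=s+O(\delta)$. Then $F'(x_a)h=-sv_aw_a^\top+O(\delta)$. So $s=O(\delta)$, and $1=\|h\|=O(\delta)$. This proves the claim.

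The map $F$ is quadratic, with bounded second derivative. Suppose that $\|x-x_a\|=\delta$ is smaller than a suitable constant. Then $F'(x)$ is also bounded below. The choice $h=x_a-x$ gives objective value $O(\delta^2)+\tilde O(k^{-1/2})$. Thus the next iterate is within $O(\delta^2)+\tilde O(k^{-1/2})$ of $x_a$. After $C\log k$ rounds it is within $\tilde O(k^{-1/2})$, and it is accepted.

**Every community is found.** By Lemma 3, the covariance of $g$ is comparable to the identity on $\mathcal H$. By Lemma 7(a) and (F2), the symmetric set
$$\mathcal K=\{x:\|\bar W(x)\|\le Ck\sqrt{\log k}\}$$
has probability at least $1/2$.

Fix a small constant $\delta$, and let $\tau=\sqrt{\log k}/\delta$. By (F5), $g\in\tau x_a+\mathcal K$ with probability $k^{-O(1)}$. On this event,
$$\bar W(g)/(\tau k)=v_aw_a^\top+O(\delta).$$
For some point of a bounded grid of mesh $\delta$, the pair $(s\hat v,t\hat w)$ is therefore within $O(\delta)$ of $(y(x_a),z(x_a))$. The map $x\mapsto(y(x),z(x))$ is bounded below, by (7) and by (5) with $s=t=0$. So the least squares solution is within $O(\delta)$ of $x_a$. With $k^C$ repetitions, this happens for every $a$ w.h.p.

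**Nothing else is accepted.** Let $x$ be accepted. Then $\|\bar W(x)\|\gtrsim k$. By (8), $|\langle u_j,x\rangle|\gtrsim1$ for some $j$. Multiplying $F(x)$ by $w_j$ and by $v_j^\top$ shows that
$$y(x)=sv_j+o(1),\qquad z(x)=tw_j+o(1),$$
with $|s|$ and $|t|$ of order one.

Inequality (6) excludes the second sum in (2). Its version with modes 2 and 3 exchanged excludes the third sum. So $j=a$ for some $a$, and (5) gives $x=sx_a+o(1)$ and $t=s+o(1)$.

Now $F(x)=(s-s^2)v_aw_a^\top+o(1)$, which forces $s=1+o(1)$. Thus $x=x_a+o(1)$. The lower bound on $F'(x_a)$ then gives
$$\|x-x_a\|\lesssim\|F(x)-F(x_a)\|=\tilde O(k^{-1/2}). \qquad∎$$

## D Perturbation Analysis

### D.1 Proof of Lemma 5

Call a tensor $\Omega$ a *test* if it has the following properties.

1. $\|\Omega\|_F=\tilde O(k\epsilon)$.
2. It is the sum of a tensor with entries $\tilde O(k^{-1/6})$ and a tensor of Frobenius norm $\tilde O(\sqrt k\,\epsilon)$.
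3. Its slices $\Omega(e_a)$ have operator norm $\tilde O(k^{1/3})$.
4. $\|\mathrm{Proj}_{\mathcal L}(W\circ\Omega)\|_F=\tilde O(\sqrt k\,\epsilon)$.

These properties bound its inner products with $Z_3$, $Z_1$, $Z_2$ and $W\circ f$, respectively. Every test therefore satisfies
$$\langle H\cdot W,\Omega\rangle=\tilde O(k^{11/6}\epsilon^2). \tag{10}$$

Let $t_v\in\mathcal H$ be the average row of $H_v$, and write
$$H_v=\mathbf 1t_v^\top+D_{d_v}+Y_v,$$
where $Y_v$ has zero diagonal. Then $Y_v\mathbf 1=Y_v^\top\mathbf 1=-d_v$. The quantities $\sqrt k\|t_v\|$, $\|d_v\|$ and $|Y_v|$ are $\tilde O(\epsilon)$. The quantities $\|t_v\|$ and $\|d_v\|_\infty$, and the row norms of $Y_v$, are $\tilde O(k^{-1/2})$.

We bound the three parts in turn, omitting the subscript when $v=1$. Below, $\Delta$ denotes quantities of size $\tilde O(k^{11/12}\epsilon)$.

**The off-diagonal part.** By Lemmas 7 and 8(c), $\Omega=Y_{[1]}N$ is a test. Since $\operatorname{tr}Y=0$, Lemma 8(a,b) gives
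$$\langle H\cdot W,\Omega\rangle=\sigma^6k^2\big(\|Y\|_F^2-\langle d,t\rangle\big)+\tilde O(k^{3/2}\epsilon^2).$$
Here $\langle d,t\rangle=\tilde O(\epsilon^2/\sqrt k)$. By (10) and symmetry, $k\|Y_v\|_F\le\Delta$ for all $v$.

We use this to simplify $H\cdot W$. Write $Y=Y\Gamma-d\mathbf 1^\top/k$, and note three facts:

- $\|(Y\Gamma)_{[1]}W\|_F\le\Delta$, by Lemma 7(a);
- $W(\mathbf 1/k)$ equals $Q$ up to entrywise errors $\tilde O(k^{-1/2})$;
- $(D_d)_{[1]}W=W\circ f'$ for some $f'\in\mathcal L$ of norm $k\|d\|$.

So every test satisfies
$$|\langle U-U',\Omega\rangle|\le\Delta^2+\Delta\|\Omega\|_F, \tag{11}$$
where
$$U=\sum_v(\mathbf 1t_v^\top)_{[v]}W,\qquad U'_{abc}=d_1(a)Q_{bc}+d_2(b)R_{ac}+d_3(c)P_{ab}.$$

Define $\chi=p/P$ and $\chi'=r/R$ entrywise. Both matrices have bounded entries and are within $O(\sqrt k)$ of $\theta J$ in operator norm. Here $\theta=1-\int s^{-1}\nu(ds)$, which is strictly negative by Jensen's inequality.

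**The average row.** Take
$$\Omega_{abc}=\chi_{ab}\,\chi'_{ac}\,N(t)_{bc}.$$
Lemma 7 gives properties 1–3, with $\|\Omega\|_F\lesssim k^{3/2}\|t\|$. We have
$$(W\circ\Omega)_{abc}=p_{ab}r_{ac}\,(Q\circ N(t))_{bc}.$$
Its three margins have Frobenius norm $\tilde O(k^{3/2}\|t\|)$, because $\|p\|,\|r\|\lesssim\sqrt k$ and $p^\top r$ has entries $\tilde O(\sqrt k)$. By (4), $\Omega$ is a test.

The entries of $\chi^\top\chi'$ are $\theta^2k+\tilde O(\sqrt k)$. By Lemma 8(a), the mode-1 term of $U$ contributes
$$\big(\theta^2\sigma^6+o(1)\big)k^3\|t\|^2$$
to (11). We check that the other five terms contribute at most $\Delta^2$.

- The mode-2 term of $U$ depends only on $(a,c)$. As a matrix, it has Frobenius norm $\tilde O(\sqrt k\,\epsilon)$. The corresponding margin of $\Omega$ is $\chi'\circ(\chi N(t))$. Its Frobenius norm is at most $Ck\|N(t)\|+C\sqrt k\|N(t)\|_F=\tilde O(k^{4/3}\epsilon)$. The product is $\tilde O(k^{11/6}\epsilon^2)$. Mode 3 is symmetric.

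- The second term of $U'$ contributes $\sum_{b,c}d_2(b)N(t)_{bc}(\chi^\top r)_{bc}$. This is $\tilde O(k^{3/2}\epsilon^2)$, since $\chi^\top r$ has entries $\tilde O(\sqrt k)$. The third term is symmetric.

- The first term of $U'$ contributes $\langle Q\circ N(t),\chi^\top D_d\chi'\rangle$. In Frobenius norm, $\chi^\top D_d\chi'=\theta^2(\mathbf 1^\top d)J+O(k\|d\|)$. Two applications of Hoeffding's inequality give $p_a^\top(Q^0\circ q)r_a=\tilde O(k)$, and replacing $Q^0$ by $Q$ changes this by $O(k)$. So $\langle Q\circ N(t),J\rangle=\tilde O(k\|t\|_1)=\tilde O(k\epsilon)$. The contribution is $\tilde O(k^{3/2}\epsilon^2)$.

Now (11) yields $k^{3/2}\|t\|\le\Delta$, and likewise in the other modes. Hence $\|U\|_F\le\Delta$, and we may drop $U$ from (11).

**The diagonal.** Take
$$\Omega_{abc}=d(a)\,\chi_{ab}\,\chi'_{ac}\,q_{bc}.$$
Properties 1–3 are immediate, with $\|\Omega\|_F\lesssim k\|d\|$. The margin of $W\circ\Omega$ over $a$ is $Q\circ N(d)$. Its other two margins have entries $\tilde O(\sqrt k)\,|d(a)|$. By (4), $\Omega$ is a test.

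We have $\|Q\circ q-\sigma^2J\|\lesssim\sqrt k$, and the row sums of $\chi$ and $\chi'$ are $(\theta+o(1))k$. So the first term of $U'$ contributes
$$\sum_ad(a)^2\,\chi_a^\top(Q\circ q)\chi'_a=\big(\theta^2\sigma^2+o(1)\big)k^2\|d\|^2 .$$
The second term contributes
$$\sum_{a,b}d(a)\,d_2(b)\,\chi_{ab}\,(rq^\top)_{ab}=\tilde O(\sqrt k)\,\|d\|_1\|d_2\|_1=\tilde O(k^{3/2}\epsilon^2),$$
and the third is symmetric. Thus (11) gives $k\|d\|\le\Delta$.

Adding the three parts, $\|H_v\|_F\le\Delta/k=\tilde O(k^{-1/12}\epsilon)$. ∎

### D.2 Proof of Lemma 6

**Higher-order terms.** Let $X_v\mathbf 1=0$ and $\|X_v\|_F\lesssim\epsilon$, and recall that $\epsilon=\tilde O(1)$. We claim that
$$(X_1\otimes X_2\otimes B)W\in\tilde O(1)\,\mathcal R_\epsilon\qquad\text{for }B\in\{I,X_3\}. \tag{12}$$
By Lemma 7(a), this tensor has Frobenius norm $\tilde O(k\epsilon)$. Its $a$th slice in mode 1 has nuclear norm at most
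$$\|X_2\|_F\,\|W((X_1)_a)\|_F\,\|B\| .$$
These bounds sum to $\tilde O(k^{3/2}\epsilon^2)$. The same argument applies in mode 2, and also in mode 3 when $B=X_3$.

When $B=I$, use that the $c$th slice of $W$ in mode 3 is $R^c(Q^c)^\top+O(\sqrt k)$ in operator norm. The nuclear norms then sum to at most
$$\|X_1R\|_F\|X_2Q\|_F+O(k^{3/2}\epsilon^2)=O(k^{3/2}\epsilon^2).$$
This proves (12).

**Feasibility.** The algorithm computes $T'$ and $\mathcal J$ from $W+\Xi$. All terms containing $\Xi$ have Frobenius norm $\tilde O(\xi)$, so they can be placed in $Z_3$. Expanding $L_v=I+E_v$ and using (12) gives
$$W-T'+\mathcal J(E)\in\tilde O(1)\,\mathcal R_\epsilon,\qquad \|\tilde T-W\|_F\le\|T'-W\|_F=\tilde O(k\epsilon).$$

The entries of $W$ and $\tilde T$ lie in $[\alpha^3,\beta^3]$. By Taylor's theorem,
$$\tilde T\circ\log W=\tilde T\circ\log\tilde T+W-\tilde T+Z_1,\qquad |Z_1|\lesssim|W-\tilde T|^2\ \text{ entrywise}.$$
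So $\|Z_1\|_1=\tilde O(k^2\epsilon^2)$ and $\|Z_1\|_F=\tilde O(k\epsilon)$. It follows that $(H,f)=(E,\log W)$ satisfies (1). It satisfies the row constraint by Lemma 4.

**Contraction.** Let $(H,f)$ be any solution. Put $H'=E-H$ and $f'=\log W-f$. Then $\|H_v'\|_F\lesssim\epsilon$, and the row constraint makes the rows of $H_v'$ of norm $\tilde O(k^{-1/2})$. Subtracting the two instances of (1) gives
$$\mathcal J(H')+\tilde T\circ f'\in2K_3\mathcal R_\epsilon .$$
In particular, $\|f'\|_F=\tilde O(k\epsilon)$.

By (12), $\mathcal J(H')-H'\cdot W\in\tilde O(1)\mathcal R_\epsilon$. The tensor $(\tilde T-W)\circ f'$ has Frobenius norm $\tilde O(k\epsilon)$. By Cauchy–Schwarz, its $\ell_1$ norm is $\tilde O(k^2\epsilon^2)$. Therefore
$$H'\cdot W+W\circ f'\in\tilde O(1)\,\mathcal R_\epsilon .$$
Lemma 5 gives $\|H_v'\|_F=\tilde O(k^{-1/12}\epsilon)\le\epsilon/2$. ∎

## E Concentration of Hypergraph Moments: Proof of Theorem 2

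By Chebyshev's inequality, w.h.p. each of the six halves has empirical mean at most $2C_0/k$ entrywise, and empirical second moment at least $\lambda I/2$. Its empirical covariance is then at least $\lambda/2$ on $\mathcal H$. Indeed, $\langle x,\pi\rangle-s=\langle x-s\mathbf 1,\pi\rangle$, and $\|x-s\mathbf 1\|\ge\|x\|$ for $x\in\mathcal H$.

Condition on the memberships. The six empirical means are then fixed, so the preceding estimates apply to them.

**The working bases.** The expectation of the centered count matrix has column space
$$\big\{(\langle\pi_i-\mu_1,x\rangle)_{i\in V_1'}:\ x\in\mathcal H\big\}.$$
Use (5) with $s=t=0$, and (7) with the means of $V_2''$ and $V_3''$. They show that its $(k-1)$th singular value is $\gtrsim\lambda m/n$.

By (F2), summing over hyperedges, the count matrix deviates from its expectation by $O(\sqrt{(m/n)\log n}+\log n)$ in operator norm. This is $o(\lambda m/n)$. So the largest angle between the span of $\hat U$ and the space above is $o(1)$.

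The working bases therefore have singular values between a constant multiple of $\sqrt\lambda$ and $1$. It follows that $\|A_v^{-1}\|\lesssim\sqrt{k/\lambda}$.

**The core.** The matrices $S_v$ use hyperedges with exactly one node in a half $V_v'$. The tensor $T$ and the matrices $M_i$ use hyperedges with at least two such nodes. Given the memberships and $W$, these two collections are independent.

Every row of $S_v$ has squared norm $O(1/n)$. Thus each entry of $T$ has conditional variance $O(1/m)$. By Markov's inequality, w.h.p. $\|\Xi\|_F\le\xi$, where
$$\xi=(k/\lambda)^{C'}m^{-1/2}\le1$$
for a constant $C'$. Theorem 1 now gives $\|L_v-I\|_F\le\xi$ after relabeling. Hence $\|\hat W-W\|_F\lesssim k^{3/2}\xi$.

**The memberships.** The matrix $\rho^{-1}S_2\hat G(i,V_2',V_3')S_3^\top$ has conditional mean $A_2W(\pi_i)A_3^\top$. Its entries have conditional variance $O(n/m)$. Since $\|B_v\|\le2\|A_v^{-1}\|$, Markov's inequality gives, w.h.p.,
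$$\frac1n\sum_{i\in V_1}\|M_i-W(\pi_i)\|_F^2\le(k/\lambda)^{O(1)}\,\frac nm .$$
Finally, $\hat\pi_i-\pi_i\in\mathcal H$. By Lemma 8(d) and the optimality of $\hat\pi_i$,
$$k\|\hat\pi_i-\pi_i\|\lesssim\|W(\hat\pi_i-\pi_i)\|_F\le2\|M_i-W(\pi_i)\|_F+2\|\hat W-W\|_F .$$
Squaring and summing proves the theorem for resources. Users and tags are symmetric. ∎

## F Standard Concentration Bounds

**(F1) Independent entries.** Let $X$ be a $k\times k$ matrix with independent centered entries, where $|X_{ij}|\le b_{ij}\le b_*$. Then $\|X\|\le Cb_*\sqrt k$ with probability $1-e^{-k}$ (Vershynin, 2018). Moreover (Bandeira and van Handel, 2016),
$$\mathbb E\|X\|\le C\Big(\max_i\|b_i\|+\max_j\|b^j\|+b_*\sqrt{\log k}\Big).$$

**(F2) Matrix sums** (Tropp, 2012). Let the $X_i$ be independent matrices with dimensions at most $D$ and norms at most $M$. Put $\ell=\log(2D/\delta)$ and
$$v=\max\Big(\Big\|\sum\mathbb EX_iX_i^\top\Big\|,\ \Big\|\sum\mathbb EX_i^\top X_i\Big\|\Big).$$
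Each of the following holds with probability $1-\delta$.

- $\|\sum(X_i-\mathbb EX_i)\|\le C(\sqrt{v\ell}+M\ell)$.
- If all $X_i\succeq0$, then $\|\sum X_i\|\le C(\|\sum\mathbb EX_i\|+M\ell)$.
- If the $X_i$ are fixed and the $g_i$ are independent standard Gaussians, then $\|\sum g_iX_i\|\le C\sqrt{v\ell}$.

**(F3) Convex concentration** (Talagrand, 1995). A convex $M$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $Ce^{-t^2/(CM^2)}$.

**(F4) Least singular values.** Let $X$ have $k$ rows, at most $k+1$ columns, and i.i.d. entries distributed as $\nu-1$. Each of the following fails with probability exponentially small in $k$.

- If $X$ has at most $(1-\gamma)k$ columns, its least singular value is at least $\tau(\gamma)\sqrt k$, where $\tau(\gamma)>0$ (Rudelson and Vershynin, 2009).
- If $\gamma$ is a sufficiently small constant, then $\|\Gamma Xx\|\ge\sigma\sqrt k\,\|x\|/2$ on any fixed subspace of dimension at most $2\gamma k$. This follows from the Hanson–Wright inequality for each $x$ (Rudelson and Vershynin, 2013), together with a net of size $e^{O(\gamma k)}$.

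**(F5) Gaussian shifts.** If $g$ is a standard Gaussian vector and $\mathcal K=-\mathcal K$, then
$$\mathbb P(g\in h+\mathcal K)=e^{-\|h\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal K}(g)\cosh\langle g,h\rangle\big]\ge e^{-\|h\|^2/2}\,\mathbb P(g\in\mathcal K).$$

## References

- J. Agterberg and A. Zhang (2022). Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. arXiv:2212.08642.
- E. Airoldi, D. Blei, S. Fienberg and E. Xing (2008). Mixed membership stochastic blockmodels. *JMLR*.
- E. Allman, C. Matias and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- A. Anandkumar, R. Ge, D. Hsu and S. Kakade (2014). A tensor approach to learning mixed membership community models. *JMLR*.
- A. Anandkumar, R. Ge and M. Janzamin (2014). Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. Preprint.
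- A. Anandkumar and H. Sedghi (2015). Learning mixed membership community models in social tagging networks through tensor methods. arXiv:1503.04567.
- A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*
- M. Birch (1963). Maximum likelihood in three-way contingency tables. *J. Roy. Statist. Soc. B*.
- P. Bürgisser, A. Garg, R. Oliveira, M. Walter and A. Wigderson (2018). Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. *ITCS*.
- M. Casanellas, M. Garrote-López and P. Zwiernik (2021). Robust estimation of tree structured models. arXiv:2102.05472.
- R. Harshman (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*.
- R. Harshman and M. Lundy (1996). Uniqueness proof for a family of models sharing features of Tucker's three-mode factor analysis and PARAFAC/CANDECOMP. *Psychometrika*.
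- G. Kempf and L. Ness (1979). The length of vectors in representation spaces. *Lecture Notes in Math.* 732.
- J. Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
- T. Park and J. Arroyo (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.
- S. Rendle and L. Schmidt-Thieme (2010). Pairwise interaction tensor factorization for personalized tag recommendation. *WSDM*.
- M. Rudelson and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*
- M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*
- S. Saha, G. Barbarino and N. Gillis (2025). Identifiability of nonnegative Tucker decompositions, Part I: Theory. arXiv:2505.12713.
- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
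- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- K. Usevich (2025). A lifting approach to ParaTuck-2 tensor decompositions. Preprint.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
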